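# Lower Bounds for Approximating the Reliable Resource Allocation Problem Against Its LP Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the metric Reliable Resource Allocation (RRA) problem in the setting of (Liao & Shen 2012), where all clients share one requirement that is at least the largest facility reliability. That paper states a ratio of 3.722 for a primal-dual algorithm. We show that this statement is false. With $n$ clients and reliabilities within a factor $\Delta$ of each other, the worst-case ratio of the algorithm lies between $R$ and $R+O(\sqrt R)$, where $R=(1/H_n+1/\Delta)^{-1}$ and $H_n$ is the harmonic number.

We then ask what any algorithm can achieve when, as in that paper, it is compared with fractional solutions. A bi-factor $(\rho_f,\rho_c)$ requires $\rho_f\ge2$ and $\rho_c\ge 2+2(2+\rho_f)e^{-\rho_f}$, so every single factor exceeds 2.654. A randomized algorithm attains this curve for every $\rho_f\ge20$. Another has expected ratio 3.15, which places the integrality gap between 2.654 and 3.15.

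*Keywords:* Reliable Resource Allocation, Lower Bounds, Integrality Gap, Primal-Dual Algorithms.

## 1 Introduction

A client that depends on unreliable resources can protect itself by using several of them. The Reliable Resource Allocation (RRA) problem of (Liao & Shen 2012) asks for the cheapest way to do so. There is a set $\mathcal F$ of sites and a set $\mathcal C$ of clients. Site $i$ can host any number of facilities, each of cost $f_i$ and reliability $p_i\in(0,1]$. Client $j$ must collect total reliability $r_j$ from distinct facilities, and pays a metric distance $c_{ij}$ for each one it uses at site $i$. With $y_i$ counting facilities and $x_{ij}$ counting connections, the problem is

$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{subject to}&\forall j:\ \sum_i p_ix_{ij}\ge r_j\\ &\forall i,j:\ 0\le x_{ij}\le y_i\\ &\forall i,j:\ x_{ij},y_i\in\mathbb Z.\end{array}\tag{1}$$

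Unit reliabilities give the Unconstrained Fault-Tolerant Resource Allocation (UFTRA) problem. If the requirements are also 1, we get Uncapacitated Facility Location (UFL).

Two features separate RRA from these problems. The price $c_{ij}/p_i$ of a unit of reliability need not obey the triangle inequality, and an integral solution may have to overshoot a requirement. We show that the first feature defeats the published algorithm, and that the second limits every algorithm analyzed against the LP relaxation.

**Related Work:** For UFL, Guha and Khuller (Guha & Khuller 1999) proved the lower bound 1.463. Primal-dual methods (Jain & Vazirani 2001, Jain et al. 2003) and LP-rounding (Chudak & Shmoys 2003) give constant ratios. Byrka and Aardal (Byrka & Aardal 2010) found the optimal bi-factor for large enough $\rho_f$. The constant $1.463\ldots$ has recently been shown to be both the approximation threshold and the integrality gap (OpenAI 2026, Hajiaghayi et al. 2026).

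UFTRA and the inverse dual fitting technique come from (Xu & Shen 2009). Yan and Chrobak (Yan & Chrobak 2012) obtained ratio 1.575. Rybicki and Byrka (Rybicki & Byrka 2013) gave ratios that improve with the smallest requirement, and adapted the Guha–Khuller instances to UFTRA.

For RRA, Theorem 1 of (Liao & Shen 2012) states ratio 3.722 under the *threshold assumption* that $r_j=r\ge\max_ip_i$ for all $j$. The abstract of the journal version (Liao & Shen 2014) reports the same ratio; we refer to the conference version throughout. We know of no earlier lower bound in this setting beyond the one inherited from UFL.

**Our Contributions:** All our theorems concern metric instances under the threshold assumption.

- We determine the ratio of the Liao–Shen algorithm, including its leading constant (Theorem 1). It is unbounded, even against the integral optimum. It already exceeds 3.722 with 250 clients and reliabilities 1 and 0.1.
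- We prove a lower bound on every bi-factor guarantee against fractional solutions (Theorem 2). It raises the lower bound on the integrality gap from 1.463 to 2.654.
- We show that the stated ratio can be recovered, and improved to 3.15 in expectation, by a different algorithm (Theorem 3).
- We show that the curve of Theorem 2 is exact for $\rho_f\ge20$, and is correct everywhere up to adding 2 to $\rho_f$ (Theorem 4).

The bound 2.654 is unconditional, but it concerns the LP relaxation and is not an NP-hardness result. We do not close the interval between 2.654 and 3.15.

## 2 The RRA Problem

By scaling, we assume $r=1$ and $p_i\le1$. A *fractional solution* satisfies (1) without the integrality constraints. We write $F$ and $C$ for its opening and connection costs, and $LP$ and $OPT$ for the fractional and integral optima. The *spread* of an instance is $\max_ip_i/\min_ip_i$. Let $a^+=\max(a,0)$.

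The following is the notion of approximation in (Liao & Shen 2012), extended to randomized algorithms.

**Definition 1.** *An algorithm is a $(\rho_f,\rho_c)$-approximation if its expected cost is at most $\rho_fF+\rho_cC$ for every instance and every fractional solution. When $\rho_f=\rho_c=\rho$, it is a $\rho$-approximation.*

### 2.1 The Liao–Shen Algorithm

A client is *active* until its requirement is met.

---
**Algorithm 1** Primal-Dual Algorithm of (Liao & Shen 2012)

**Input:** $f_i,p_i,c_{ij}$. **Output:** $y_i,x_{ij}$, initially zero.

Raise $t$ from 0 until no client is active. At each time, repeat these events for as long as one applies.

- Event 1: an active client $j$ has $p_it=c_{ij}$ and $x_{ij}<y_i$.
  Action: connect $j$ to one more open facility at $i$.
- Event 2: $\sum_{j\text{ active}}(p_it-c_{ij})^+=f_i$, and some active $j$ has $p_it\ge c_{ij}$.
  Action: open a facility at $i$ and connect all such clients to it.

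---

The accelerated version in that paper merges repeated events and returns the same solution. Fix $n\ge1$ and $\Delta\ge1$, and put
$$R=\left(\frac1{H_n}+\frac1\Delta\right)^{-1}.$$
Our bad instance embeds the harmonic example for greedy set cover (Chvátal 1979) in a star.

**Lemma 1.** *There is an instance with $n$ clients and spread $\Delta$ on which Algorithm 1 pays at least $R\cdot OPT$.*

*Proof.* Place client $j\in\{1,\dots,n\}$ at a leaf of a star, at distance $1/(j\Delta)$ from the center. The center is a site of reliability 1 and cost 1. Leaf $j$ is also a site, of reliability $1/\Delta$ and cost $1/(j\Delta)$. Opening one facility at the center gives $OPT\le1+H_n/\Delta$.

We claim that client $j$ is served at time $1/j$, entirely by its own leaf. Suppose the execution agrees with this before time $t$. Then every active client has $j\le1/t$. There are at most $1/t$ such clients and each offers less than $t$ to the center, so the center does not open.

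An active client $j$ cannot reach another leaf, whose distance exceeds $1/(j\Delta)\ge t/\Delta$. Its offer $t/\Delta$ to its own leaf reaches the opening cost at $t=1/j$. At that time $\lceil\Delta\rceil$ facilities open there, at total cost at least $1/j$. This proves the claim, and the algorithm pays at least $H_n$. □

**Remark 1.** *For $n=250$ and $\Delta=10$ we have $H_n>6.1$ and $R>3.78$. The error in (Liao & Shen 2012) is in the proof of its Lemma 5, which uses the reliability $p_i$ for connections to a different site $i'$. That step is valid when all reliabilities are equal, so their result on uniform UFTRA is unaffected.*

### 2.2 The Tight Analysis

We now show that Lemma 1 is essentially the worst case. Consider an instance with at most $n$ clients and spread at most $\Delta$. Put $e_{ij}=c_{ij}/p_i$ and $g_i=f_i/p_i$. We use inverse dual fitting in the following form.

**Lemma 2.** *If $v_j\ge0$ and $\sum_j(v_j-\rho_ce_{ij})^+\le\rho_fg_i$ for every site $i$, then $\sum_jv_j\le\rho_fF+\rho_cC$ for every fractional solution.*

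*Proof.* We have $\sum_jv_j\le\sum_{i,j}p_ix_{ij}v_j\le\rho_cC+\sum_ip_iy_i\sum_j(v_j-\rho_ce_{ij})^+$. □

Let $\alpha_j$ be the time of client $j$'s last connection, and $\pi_j$ the reliability of that last facility.

**Lemma 3.** *Algorithm 1 pays at most $\sum_j(1+\pi_j)\alpha_j$. Moreover, the following hold for every site $i$ and all clients $j,k$.*

*(a) For all $t$, $\sum_{l:\,\alpha_l\ge t}(t-e_{il})^+\le g_i$.*

*(b) If $k$ uses a facility of reliability $p$, and $t=\alpha_k+(c_{ij}+c_{ik})/p<\alpha_j$, then $j$ is connected to that facility by time $t$.*

*(c) $\alpha_j\le\alpha_k+\Delta(e_{ij}+e_{ik})$.*

*Proof.* Charge $p_it$ for each connection made to site $i$ at time $t$. These charges pay exactly for both kinds of event. Client $j$ collects reliability less than $1+\pi_j$, so it is charged at most $(1+\pi_j)\alpha_j$.

Part (a) holds because offers never exceed an opening cost. In (b), the facility is open by time $\alpha_k$ and lies within $p\alpha_k$ of $k$. It therefore lies within $pt$ of $j$, and one of the two events connects $j$ to it by time $t$. If (c) failed, then by (b) client $j$ would hold all the facilities of $k$ before time $\alpha_j$, and would already be satisfied. □

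**Lemma 4.** $\sum_j\alpha_j\le(R+\sqrt R+5)\,LP$.

*Proof.* We prove two bi-factor bounds and average them. Fix a site $i$.

Let $a=1+\sqrt R$ and $G=g_ia/(a-1)$. By Lemma 3(a), at most $\min(n,\lfloor G/t\rfloor)$ clients satisfy $ae_{ij}\le t\le\alpha_j$. Integrating over $t>0$ gives $\sum_j(\alpha_j-ae_{ij})^+\le H_nG$. By Lemma 2,
$$\sum_j\alpha_j\le H_n(1+1/\sqrt R)F+(1+\sqrt R)C.\tag2$$

Next let $B=\{j:\alpha_j>(\Delta+4)e_{ij}\}$. If $B$ is nonempty, let $k\in B$ minimize $\alpha_k$. For $j\in B$, Lemma 3(c) gives
$$4e_{ij}<\alpha_j-\Delta e_{ij}\le\alpha_k+\Delta e_{ik}\le2\alpha_k.$$
So $e_{ij}\le\alpha_k/2$, and Lemma 3(a) at $t=\alpha_k$ gives $|B|\alpha_k\le2g_i$. Hence $\sum_j(\alpha_j-(\Delta+4)e_{ij})^+\le2|B|\alpha_k\le4g_i$, and
$$\sum_j\alpha_j\le4F+(\Delta+4)C.\tag3$$
Now add (2) and (3) with weights $R/H_n$ and $R/\Delta$, which sum to 1. □

Bounding $\pi_j$ by 1 would lose a factor of 2. The next lemma shows that overshooting contributes only a lower-order term.

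**Lemma 5.** *For $0<\epsilon\le1/4$, we have $\sum_{j:\,\pi_j>\epsilon}\alpha_j\le(10/\epsilon)\,LP$.*

*Proof.* Fix a site $i$ and let $B=\{j:\pi_j>\epsilon,\ \alpha_j>2e_{ij}/\epsilon\}$. Choose $j_1,\dots,j_m\in B$ greedily: $j_1$ has the least $\alpha$-value, and $j_{s+1}$ has the least value that is at least $4\alpha_{j_s}$.

If $k$ precedes $j$ in this list, then
$$\alpha_k+(c_{ij}+c_{ik})/\pi_k\le\alpha_k+\alpha_j/2+\alpha_k/2<\alpha_j.$$
By Lemma 3(b), $j$ connects to the last facility of $k$ strictly before time $\alpha_j$. So the last facilities of the listed clients are distinct, and $j_m$ holds $m-1$ of them while still active. Thus $m\le1+1/\epsilon$.

Every client of $B$ has its value in an interval $[t,4t)$ with $t=\alpha_{j_s}$. Clients in this interval have $e_{ij}<2\epsilon t\le t/2$. By Lemma 3(a) there are at most $2g_i/t$ of them, so their values sum to at most $8g_i$. Hence $\sum_{j\in B}\alpha_j\le10g_i/\epsilon$. Apply Lemma 2 with $v_j=\alpha_j$ if $\pi_j>\epsilon$, and $v_j=0$ otherwise. □

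By Lemmas 3–5, the cost is at most $\big((1+\epsilon)(R+\sqrt R+5)+10/\epsilon\big)LP$. Taking $\epsilon=\min(1/4,1/\sqrt R)$ and recalling Lemma 1, we obtain our first theorem.

**Theorem 1.** *Consider instances satisfying the threshold assumption with at most $n$ clients and spread at most $\Delta$. The worst-case ratio of Algorithm 1, against either $OPT$ or $LP$, lies between $R$ and $R+O(\sqrt R)$, where $R=(1/H_n+1/\Delta)^{-1}$.*

### 2.3 The Integrality Gap

Define
$$\psi(x)=(2+x)e^{-x}.$$
This function is decreasing and convex for $x\ge0$. It equals $\mathbb E(2-N)^+$ when $N$ is Poisson with mean $x$.

We use the set systems of (Guha & Khuller 1999, Rybicki & Byrka 2013), with reliabilities just below the requirement. An integral solution must then serve every client twice, while a fractional solution serves it little more than once.

**Lemma 6.** *For every $\phi>0$ there is a sequence of instances with fractional solutions such that, with $n$ the number of clients, $F/n\to\phi$, $C/n\to1$, and*
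$$\liminf OPT/n\ \ge\ \min_{\lambda\ge0}\big(\phi\lambda+2+2\psi(\lambda)\big).$$

*Proof.* For $k\ge2$, take $k^3$ sites and one client for each $k$-subset of them. A client is at distance 1 from its own $k$ sites and 3 from the others. Distinct sites, and distinct clients, are at distance 2. This is a metric. Every site has reliability $p=1-1/k$ and cost $\phi n/k^2$.

Set $y_i=1/(pk)$, and set $x_{ij}=y_i$ for pairs at distance 1. This is a fractional solution with $F=\phi n/p$ and $C=n/p$.

In an optimal integral solution, let $ak^2$ sites hold exactly one facility and let $bk^2$ sites hold at least two. The opening cost is at least $\phi n(a+2b)$. Any two facilities form a solution of cost $O(n)$, so $a$ and $b$ stay bounded as $k\to\infty$.

Since $k$ independent uniform sites are distinct with probability at least $1-1/k$, we may treat the sites of a random client as independent, up to an $o(1)$ error. The client therefore has no facility at distance 1 with probability $e^{-a-b}+o(1)$, and exactly one with probability $ae^{-a-b}+o(1)$. It needs two facilities because $p<1$. Its expected connection cost is thus at least
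$$2+2(2+a)e^{-a-b}-o(1).$$
Finally, $(2+a)e^b\ge2+a+2b$ gives $(2+a)e^{-a-b}\ge\psi(a+2b)$. Take $\lambda=a+2b$. □

Suppose a $(\rho_f,\rho_c)$-approximation exists. One client with a co-located site of reliability tending to 1 from below shows that $\rho_f\ge2$.

Now apply Lemma 6 with $\phi=-2\psi'(\rho_f)>0$. By convexity the minimum is attained at $\lambda=\rho_f$, so
$$\phi\rho_f+2+2\psi(\rho_f)\le\rho_f\phi+\rho_c.$$
The equation $\rho=2+2\psi(\rho)$ has a unique root, and it lies in $(2.654,2.655)$. We have proved the following.

**Theorem 2.** *Under the threshold assumption, even with equal reliabilities, every $(\rho_f,\rho_c)$-approximation in the sense of Definition 1 has $\rho_f\ge2$ and $\rho_c\ge2+2\psi(\rho_f)$. In particular, the integrality gap of (1) exceeds 2.654.*

### 2.4 The Sample-and-Repair Algorithm

Given integers $w_i$ with $w_ip_i\ge1$, a *batch* at site $i$ consists of $w_i$ facilities. One batch satisfies a client. It costs $F_i=w_if_i$ to open and $d_{ij}=w_ic_{ij}$ to use. Write $d_j(S)=\min_{i\in S}d_{ij}$, with $d_j(\emptyset)=\infty$. The triangle inequality survives in one direction:
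$$w_{i'}\le w_i\quad\Longrightarrow\quad d_{i'j}\le d_{i'k}+d_{ik}+d_{ij}\quad\text{for all clients }j,k.\tag4$$

The next procedure completes a set $S_0$ of batches that are already open. It follows the ascent and pruning scheme of (Jain & Vazirani 2001). Pruning by batch size is analogous to pruning by radius in (Charikar & Panigrahy 2004). We change the starting and stopping rules so that one ascent works for every $S_0$.

---
**Algorithm 2** Repair

**Input:** $F_i$, $d_{ij}$, client weights $\omega_j>0$, and a set $S_0$ of sites that all have the minimum batch size.
**Output:** a set $S_1$ of sites.
**Initialization:** all offers $\beta_{ij}$ are 0 and all clients are running.

Raise $t$ from 0 until every client has stopped. Handle simultaneous events in the order listed.

- Event 1: $\sum_j\omega_j\beta_{ij}=F_i$ for a site $i$ that is not yet tight.
  Action: call $i$ *tight*, set $t_i=t$, and freeze all offers to $i$.
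- Event 2: $t=t_i+d_{ij}$ for a tight site $i$ and a running client $j$.
  Action: stop $j$, freeze its offers, set $A_j=t$, and call $i$ its *witness*.
- Event 3: $t=2d_{ij}$ for a running client $j$, and no tight site $i'$ has $d_{i'j}\le d_{ij}$.
  Action: start raising $\beta_{ij}$ at unit rate.

Call $k$ a *contributor* of $i$ if $\beta_{ik}>0$. Scan the tight sites by nondecreasing $w_i$. Add $i$ to $S_1$ unless some contributor $k$ of $i$ either contributes to a site already in $S_1$ or has $d_k(S_0)<\beta_{ik}+d_{ik}$.

---

**Lemma 7.** *The values $A_j$ do not depend on $S_0$, and*
$$\forall i:\quad\sum_j\omega_j(A_j-3d_{ij})^+\le F_i,\tag5$$
$$\sum_{i\in S_1}F_i+\sum_j\omega_jd_j(S_0\cup S_1)\le\sum_j\omega_j\min\big(d_j(S_0),A_j\big).\tag6$$

*Proof.* The ascent does not use $S_0$. Put $t_i=\infty$ for sites that never become tight, so that $A_j\le t_i+d_{ij}$ always holds.

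For (5), it suffices to show $\beta_{ij}\ge A_j-3d_{ij}$. If the offer was started, then $\beta_{ij}=\min(A_j,t_i)-2d_{ij}$ and the inequality follows. Otherwise, either $A_j\le2d_{ij}$, or some site $i'$ has $t_{i'}\le2d_{ij}$ and $d_{i'j}\le d_{ij}$. In both cases $A_j\le3d_{ij}$.

Next we show that $d_j(S_0\cup S_1)\le A_j$. Let $i$ be the witness of $j$. The claim is clear if $i\in S_1$. Otherwise a contributor $k$ excluded $i$, for one of two reasons.

- Client $k$ contributes to some $i'\in S_1$ with $w_{i'}\le w_i$. Since $2d_{ik}<t_i$, client $k$ starts no offer after time $t_i$, so $2d_{i'k}\le t_i$. By (4), $d_{i'j}\le t_i+d_{ij}=A_j$.
- We have $d_k(S_0)<\beta_{ik}+d_{ik}\le t_i-d_{ik}$. By (4), $d_j(S_0)\le t_i+d_{ij}=A_j$.

Finally, charge each $i\in S_1$ to its contributors. No client is charged twice. A contributor $j$ pays at most $\omega_j(\beta_{ij}+d_{ij})$ for opening and connection together. This is at most $\omega_jA_j$ by the ascent, and at most $\omega_jd_j(S_0)$ by the pruning rule. All other clients pay only for connection, and (6) follows. □

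We will also use a standard sampling fact.

**Lemma 8.** *Suppose sites are marked independently, site $i$ with probability at least $1-e^{-\lambda_i}$. Let $\lambda=\sum_i\lambda_i>0$ and $0\le\theta\le1-e^{-\lambda}$. Using extra randomness, one can pick at most one marked site so that site $i$ is picked with probability $\theta\lambda_i/\lambda$.*

*Proof.* Place a Poisson number of points, with mean $\lambda_i$, at each site $i$. Couple these with the marks so that every occupied site is marked. If there is a point, choose one uniformly and keep it with probability $\theta/(1-e^{-\lambda})$. □

Fix a fractional solution and put $q_{ij}=p_ix_{ij}$ and $z_i=p_iy_i$. After decreasing variables if necessary, $\sum_iq_{ij}=1$ and $q_{ij}\le z_i\le1$.

Call site $i$ *high* if $p_i\ge1/2$, and *low* otherwise. Set $w_i=2$ at high sites and $w_i=\lceil1/p_i\rceil\ge3$ at low sites. Then
$$w_ip_i\le2\ \text{ at high sites},\qquad w_ip_i\le3/2\ \text{ at low sites}.\tag7$$
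For each client $j$, let
$$h_j=\sum_{i\text{ high}}q_{ij},\qquad\ell_j=1-h_j,\qquad D_j=\sum_{i\text{ high}}q_{ij}d_{ij},\qquad L_j=\sum_{i\text{ low}}q_{ij}d_{ij}.$$

---
**Algorithm 3** Sample-and-Repair

**Input:** an optimal fractional solution. **Output:** an integral solution.

1. Put each high site in $S_0$ independently with probability $\min(1,1.3z_i)$.
2. Obtain $S_1$ from Algorithm 2 with $\omega_j=1-2\ell_j/3$.
3. Put each low site in $S_2$ independently with probability $\min(1,1.1z_i)$.
4. Open a batch at each site of $S_0\cup S_1\cup S_2$. Connect each client to its cheapest open batch.

---

**Lemma 9.** *The expected cost of Algorithm 3 is at most $3.15(F+C)$.*

*Proof.* Let $u=1.3$ and $\tau=e^{-u}<0.2726$. Fix a client $j$ and drop its index from $h,\ell,D,L,\omega,A$. Quotients at $h=0$ or $\ell=0$ are read as limits.

By Lemma 8 we can make a *high pick* from $S_0$ that equals $i$ with probability $(1-e^{-uh})q_{ij}/h$. Its expected cost, counting no pick as zero, is $P=(1-e^{-uh})D/h$.

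Since $e^{-1.1}<1/3$, concavity gives $1-e^{-1.1\ell}\ge2\ell/3$. So we can also make a *low pick* from $S_2$ that equals $i$ with probability $2q_{ij}/3$. It is independent of $S_0$, $S_1$ and the high pick.

If there is no low pick, which has probability $\omega$, serve $j$ from $S_0\cup S_1$. Otherwise use the high pick if it exists, and the low pick if it does not. We have $\mathbb E\min(d_j(S_0),A)\le P+e^{-uh}A$. By (6), the expected cost of $S_1$ and all connections is at most the sum over clients of
$$P+\tfrac23e^{-uh}L+\omega e^{-uh}A.\tag8$$

Write $e^{-uh}=\tau h+\sigma\ell$, where $\sigma=\tau\big(1+(e^{u\ell}-1)/\ell\big)$. Convexity of $e^{-uh}$ gives $\sigma\le1$. Using $A\le3d_{ij}+(A-3d_{ij})^+$ and $q_{ij}\le z_i$, we get
$$e^{-uh}A\le3\tau D+3\sigma L+\tau\sum_{i\text{ high}}z_i(A-3d_{ij})^++\sum_{i\text{ low}}z_i(A-3d_{ij})^+.$$
Substitute this in (8), apply (5), and add the costs of $S_0$ and $S_2$. The expected total cost is at most
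$$(u+\tau)\sum_{i\text{ high}}z_iF_i+2.1\sum_{i\text{ low}}z_iF_i+\sum_j\big(a(h_j)D_j+b(\ell_j)L_j\big),$$
where
$$a(h)=\int_0^ue^{-sh}\,ds+\tau(1+2h),\qquad b(\ell)=\tau\left[\tfrac23e^{u\ell}+(3-2\ell)\Big(1+\frac{e^{u\ell}-1}{\ell}\Big)\right].$$

The function $a$ is convex. Its endpoint values $u+\tau$ and $1+2\tau$ are both below 1.575.

For $k\ge1$, the coefficient of $\ell^k$ in $b(\ell)/\tau$ is
$$\frac{u^k}{k!}\Big(\frac{3u}{k+1}-\frac43\Big)-2\cdot\mathbf 1_{k=1},$$
which is negative. Hence $b(\ell)\le b(0)=\tau(11/3+3u)<2.1$.

By (7), the fractional costs at high sites are multiplied by at most $2\cdot1.575=3.15$. Those at low sites are multiplied by at most $1.5\cdot2.1=3.15$. □

Algorithm 2 has $O(|\mathcal F||\mathcal C|)$ events, which yields the following theorem.

**Theorem 3.** *Under the threshold assumption, RRA has a randomized polynomial-time 3.15-approximation. The integrality gap of (1) lies between 2.654 and 3.15.*

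### 2.5 The Bi-Factor Trade-Off

It remains to see how sharp the curve of Theorem 2 is. To meet Definition 1, it suffices to round a fractional solution that minimizes $\rho_fF+\rho_cC$.

**Lemma 10.** *For $\lambda\ge0$, a fractional solution can be rounded at expected cost at most $(2+\lambda)F+(2+2\psi(\lambda))C$.*

*Proof.* In this proof only, take $w_i=2\lceil1/(2p_i)\rceil$. Then $w_ip_i\le2$, and any two half-batches satisfy a client. Run Algorithm 2 with $S_0=\emptyset$ and $\omega_j=\psi(\lambda)/2$, and open the batches of $S_1$. Also open an independent Poisson number of half-batches at each site $i$, with mean $\lambda z_i$. These cost at most $\lambda F$ in expectation.

Client $j$ thins this sample to means $\lambda q_{ij}$ and uses up to two of the survivors, chosen uniformly. It takes any missing halves from its cheapest batch in $S_1$. Its expected cost is $(1-\omega_j)\sum_iq_{ij}d_{ij}+\omega_jd_j(S_1)$. By (5) and (6),
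$$\sum_{i\in S_1}F_i+\sum_j\omega_jd_j(S_1)\le\sum_j\omega_jA_j\le\sum_iz_iF_i+3\sum_{i,j}\omega_jq_{ij}d_{ij}.$$
The lemma follows from $\sum_iz_iF_i\le2F$ and $\sum_{i,j}q_{ij}d_{ij}\le2C$. □

We return to the batch sizes in (7). To match the curve exactly, we open single facilities at high sites by clustered rounding, in the manner of (Chudak & Shmoys 2003, Rybicki & Byrka 2013).

**Lemma 11.** *For $\Lambda>0$, one can open an expected $\Lambda z_i$ facilities at each high site $i$ so that the following holds. Every client $j$ with $\Lambda h_j\ge4$ can use two of them at expected cost at most $(1+\psi(\Lambda h_j))D_j/h_j$.*

*Proof.* Represent high site $i$ by an interval of length $\Lambda z_i$, of which client $j$ *owns* an initial part of length $\Lambda q_{ij}$. Form disjoint *bundles* of mass 1 as follows. Each client that still owns a unit of unbundled mass proposes its nearest such unit. The proposal of least radius around its proposer becomes a bundle, and we repeat until there are no proposals.

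Independently open a facility at one uniform point of each bundle. On the remaining mass, open facilities at the points of a unit-rate Poisson process.

Fix $j$ with $\mu=\Lambda h_j\ge4$. Let $m(t)$ be the mass it owns within distance $t$, and let $T$ be the least $t$ with $m(t)\ge2$. At the end, less than one unit of this mass is unbundled, so at least two bundles meet it. When each of the first two was formed, $j$ had a proposal of radius at most $T$. Both therefore lie within $3T$ of $j$.

The number of facilities opened in the owned mass within distance $t$ is a sum of independent Bernoulli and Poisson variables, with mean $m(t)$. Such a sum is dominated in the convex order by a Poisson variable of the same mean (Shaked & Shanthikumar 2007, Chapter 3). So the two nearest facilities have expected total distance at most
$$\int_0^{3T}\psi(m(t))\,dt=\int_0^T\big(\psi(m(t))+2\psi(\mu)\big)dt+\int_T^{3T}\big(\psi(m(t))-\psi(\mu)\big)dt.$$

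Put $\kappa=(2+2\psi(\mu))/\mu$. We claim that both integrands are at most $\kappa(\mu-m(t))$. By convexity it suffices to check $m\in\{0,2\}$ for the first and $m\in\{0,\mu\}$ for the second. The only case that is not immediate is
$$\psi(2)+2\psi(\mu)\le\psi(2)+2\psi(4)<1\le\kappa(\mu-2).$$
Finally, $\int_0^\infty(\mu-m(t))\,dt=\Lambda D_j/2$, which gives the bound. □

**Lemma 12.** *For $\Lambda\ge20$, a fractional solution can be rounded at expected cost at most $\Lambda F+(2+2\psi(\Lambda))C$.*

*Proof.* Open high facilities as in Lemma 11. Independently open a batch at each low site with probability $\min(1,5z_i)$. Also open the batches $S_1$ returned by Algorithm 2 when it is run on the low sites and the clients with $\ell_j>4/5$, with $S_0=\emptyset$ and $\omega_j=1/30$.

Consider first the clients with $\ell_j>4/5$. Since $e^{-4}<1/30$, Lemma 8 lets each use a low pick with probability $29/30$, and $S_1$ otherwise. Averaging $A_j\le3d_{ij}+(A_j-3d_{ij})^+$ over low sites with weights $q_{ij}/\ell_j$, and using (5) and (6), bounds the cost of $S_1$ and of these clients by
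$$\frac54\sum_{i\text{ low}}z_iF_i+\sum_{j:\,\ell_j>4/5}\Big(\frac{29}{30}+\frac3{30}\Big)\frac{L_j}{\ell_j}.$$
Each term of the last sum is at most $4L_j/3$.

Now consider a client with $\ell\le4/5$, so that $\Lambda h\ge4$. On this range $h(1-\ell/3)\ge h^2\ge e^{-5\ell}$. The client can therefore use a low pick with probability $1-h(1-\ell/3)\le4\ell/3$, at expected cost at most $4L/3$. Otherwise it uses Lemma 11, which contributes at most
$$(1-\ell/3)\big(1+\psi(\Lambda h)\big)D.$$
By convexity, $\psi(\Lambda h)\le\psi(\Lambda)+\tfrac54\ell\,\psi(4)\le\psi(\Lambda)+\ell/3$. So this contribution is at most $(1+\psi(\Lambda))D$.

By (7), connection costs are multiplied by at most $2+2\psi(\Lambda)$ at high sites and by at most 2 at low sites. Opening costs are multiplied by at most $\Lambda$ at high sites and by at most $\frac32(5+\frac54)<\Lambda$ at low sites. □

Lemmas 10 and 12, together with Theorem 2, give our last result.

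**Theorem 4.** *Under the threshold assumption, let $\rho_c^*(\rho_f)$ be the infimum of the $\rho_c$ for which a randomized $(\rho_f,\rho_c)$-approximation exists in the sense of Definition 1. For every $\rho_f\ge2$,*
$$2+2\psi(\rho_f)\le\rho_c^*(\rho_f)\le2+2\psi(\rho_f-2).$$
*For every $\rho_f\ge20$, we have exactly $\rho_c^*(\rho_f)=2+2(2+\rho_f)e^{-\rho_f}$.*

## 3 Discussions

The two lower bounds have different causes. In Lemma 1, clients are close together for a reliable facility but far apart for unreliable ones. Letting satisfied clients bid their connection savings, as in (Jain et al. 2003), does not help, because every connection made there has length zero. Algorithm 2 avoids the difficulty by postponing all openings and then favoring reliable sites.

Lemma 6 instead exploits overshooting. It limits every proof, including any by inverse dual fitting, whose only lower bound on the optimum is the relaxation of (1).

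Liao and Shen also ask what happens without the threshold assumption. Under Definition 1 no finite factor is then possible. One client with requirement $r\le1$ and a co-located site of reliability 1 already give gap $1/r$.

We leave two questions open. The first is whether the curve of Theorem 2 remains exact down to its fixed point, which would make the integrality gap $2.654\ldots$; we did not optimize the constant 20. The second is whether RRA is harder to approximate than UFL when algorithms are compared with the integral optimum.

## References

Byrka, J. & Aardal, K. (2010), 'An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem', *SIAM J. Comput.* **39**(6), 2212–2231.

Charikar, M. & Panigrahy, R. (2004), 'Clustering to minimize the sum of cluster diameters', *J. Comput. Syst. Sci.* **68**(2), 417–441.

Chudak, F. A. & Shmoys, D. B. (2003), 'Improved approximation algorithms for the uncapacitated facility location problem', *SIAM J. Comput.* **33**(1), 1–25.

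Chvátal, V. (1979), 'A greedy heuristic for the set-covering problem', *Math. Oper. Res.* **4**(3), 233–235.

Guha, S. & Khuller, S. (1999), 'Greedy strikes back: Improved facility location algorithms', *J. Algorithms* **31**, 228–248.

Hajiaghayi, M., Mahdian, M. & Mirrokni, V. (2026), Metric facility location at the approximation threshold, arXiv:2611.35229.

Jain, K., Mahdian, M., Markakis, E., Saberi, A. & Vazirani, V. V. (2003), 'Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP', *J. ACM* **50**(6), 795–824.

Jain, K. & Vazirani, V. V. (2001), 'Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation', *J. ACM* **48**(2), 274–296.

Liao, K. & Shen, H. (2012), Approximating the reliable resource allocation problem using inverse dual fitting, *in* 'CATS', CRPIT **128**.

Liao, K. & Shen, H. (2014), 'LP-based approximation algorithms for reliable resource allocation', *The Computer Journal* **57**(1).

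OpenAI (2026), The approximation threshold for metric k-median, preprint, github.com/openai/math.

Rybicki, B. & Byrka, J. (2013), Improved approximation algorithm for fault-tolerant facility placement, arXiv:1311.6615.

Shaked, M. & Shanthikumar, J. G. (2007), *Stochastic Orders*, Springer.

Xu, S. & Shen, H. (2009), The fault-tolerant facility allocation problem, *in* 'ISAAC', pp. 689–698.

Yan, L. & Chrobak, M. (2012), LP-rounding algorithms for the fault-tolerant facility placement problem, arXiv:1205.1281.
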